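\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pat}{pat}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Sharp bounds on the dependence on the starting point of the semi-smooth Newton method for quadratic programming over a simplicial cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the undamped semi-smooth Newton method of Barrios, Ferreira and N\'emeth for minimizing a quadratic function with positive definite Hessian $Q$ over a simplicial cone $A\R^n_+$, in exact arithmetic. The iterates depend only on which of the $2^n$ orthants contains the starting point. We prove that the method always converges from at least two orthants. For every $n\ge3$ we construct a problem with $\|A^\top QA-I\|<0.96$ on which it converges from exactly two. Moreover, every bound on this norm above the threshold for global convergence admits problems, in all dimensions, with a bounded number of convergent orthants. We also find the largest bound that guarantees, in all dimensions, convergence from some starting point with exactly one wrong sign. It is $2\pi/\ell=0.8223\ldots$, where $\ell$ is the length of one period of the sine curve. Finally, if the norm is at most $1/\sqrt3$, the number of iterations to exact termination from a uniformly random orthant has standard deviation at most $n/2$, and it can be at least $(n-3)/2$ under any positive bound on the norm.
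\end{abstract}

\section{Introduction}

The aim of this paper is to determine how much robustness with respect to the starting point can be guaranteed for the semi-smooth Newton method for convex quadratic programming over a simplicial cone.

Following Mangasarian \cite{Man} and Ferreira and N\'emeth \cite{FN}, Barrios, Ferreira and N\'emeth \cite{BFN} reduce this problem to a piecewise linear equation governed by $M=A^\top QA$, where $Q$ is the Hessian and $A$ generates the cone. They prove that Newton's method converges from every starting point if $\|M-I\|<1/2$; see also \cite{BBFN}. Their experiments use starting points drawn uniformly from a cube. Under their hypothesis, with $n=100$, the standard deviation of the number of iterations is about $0.25$ \cite[Table~2]{BFN}. Random starting points also succeed far outside the hypothesis \cite[Table~3]{BFN}.

The iteration is a form of the primal-dual active set method \cite{HIK}, also called the Newton-min method, and it is known that it can cycle. For $P$-matrices this is possible exactly in dimensions $n\ge3$ \cite{BG}, and symmetric positive definite examples appear in \cite{ABH,CHR}. For absolute value equations, Griewank, Bernt, Radons and Streubel \cite{GBRS} give a nonsymmetric example with $n=3$ that cycles from six of the eight orthants; see also \cite[Section~6]{RR}. These results leave open how small the set of successful starting points can be, since direct sums of small examples still converge from exponentially many orthants. On the positive side, the orthant of the solution is always successful, because the equation is linear there. We are not aware of an earlier guarantee beyond that orthant for all positive definite $M$.

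We prove the following results, all for the undamped method in exact arithmetic.
\begin{itemize}
\item The method always converges from at least two orthants. This is best possible for every $n\ge3$, even if $\|M-I\|<0.96$ (Theorem~\ref{th:two}). So the least possible probability of success from a uniformly random orthant is exactly $2^{1-n}$.
\item As soon as the bound on $\|M-I\|$ exceeds the threshold for global convergence, the worst-case probability of success drops from $1$ to $\Theta(2^{-n})$ (Theorem~\ref{th:collapse}). The proof does not need the value of the threshold.
\item If $\|M-I\|\le 1/\gamma=0.8223\ldots$, with $\gamma$ defined in \eqref{eq:gamma}, then the method converges from some orthant adjacent to that of the solution. No larger constant has this property in all dimensions (Theorem~\ref{th:adj}).
\item If $\|M-I\|\le1/\sqrt3$, which covers the hypothesis of \cite{BFN}, we find the worst-case distribution of the number of iterations to exact termination. We also find its worst-case standard deviation up to an additive $3/2$ (Theorem~\ref{th:dist}).
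\end{itemize}

Several of the tools are borrowed. The lower bound of two orthants is a parity argument of the kind used by Lemke and Howson \cite{LH} and Murty \cite{Mur}, in the language of degree theory \cite{CPS}. The change of variables in Section~\ref{sec:G} is a scaled principal pivot transform \cite{CPS}. Circulant matrices were used to produce cycles for nonsymmetric problems in \cite{BG,GBRS}.

The paper is arranged as follows. Section~\ref{sec:not} collects notation and auxiliary facts. Section~\ref{sec:main} states the problem, develops two tools and proves the first three theorems. Section~\ref{sec:iter} treats the number of iterations, and Section~\ref{sec:concl} contains final remarks.

\subsection{Notations and auxiliary results}\label{sec:not}

Norms are Euclidean or spectral. For $x\in\R^n$, the vectors $x^+$ and $x^-$ are its positive and negative parts, so that $x=x^+-x^-$. The \emph{pattern} of $x$ is $\pat(x):=\{i: x_i>0\}$. By an orthant we mean the set of points with a given pattern. We write $e_i$ for the unit vectors, $\one$ for the vector of ones, $\one_B$ for the indicator vector of an index set $B$, and $D_B:=\diag(\one_B)$. Subvectors and submatrices are written $x_B$ and $X_{BC}$. We put $\langle X,Y\rangle:=\tr(X^\top Y)$ and $|X|:=(X^\top X)^{1/2}$.

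The matrix square root is monotone in the positive semidefinite order $\preceq$; see \cite[Chapter~V]{Bha}. If $X\succeq0$ and $L$ is an index set, then $((X^{1/2})_{LL})^2\preceq X_{LL}$, and therefore
\begin{equation}\label{eq:comp}
(X^{1/2})_{LL}\preceq (X_{LL})^{1/2}.
\end{equation}
We use the following standard properties of the Brouwer degree; see \cite[Chapter~6]{OR}.

\begin{lemma}\label{le:deg}
Let $\Phi:\R^n\to\R^n$ be continuous and not surjective, with $\|\Phi(y)\|\to\infty$ as $\|y\|\to\infty$. If $\Phi^{-1}(a)$ is finite, then the local degrees of $\Phi$ at its points add up to zero. The local degree at $y\in\Phi^{-1}(a)$ is $\pm1$ if $\Phi$ is affine and nonsingular near $y$. It is $0$ if the image of some neighborhood of $y$ is not a neighborhood of $a$.
\end{lemma}

Define
\begin{equation}\label{eq:gamma}
\gamma:=\frac1{2\pi}\int_0^{2\pi}\sqrt{1+\sin^2t}\,dt=1.2160\ldots .
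\end{equation}

\begin{lemma}\label{le:gamma}
If $R$ is a permutation matrix, then every diagonal entry of $\left(\frac32I-\frac14(R+R^\top)\right)^{1/2}$ is less than $\gamma$. In particular, $(1+\sqrt2)/2<\gamma$.
\end{lemma}
\begin{proof}
Write $\sqrt{1-s}=1-\sum_{l\ge1}c_ls^l$, where all $c_l>0$, and let $\Pi=(R+R^\top)/2$. The matrix in question is $\sqrt{3/2}\,(I-\sum_l c_l3^{-l}\Pi^l)$. All terms of $\Pi^l=2^{-l}\sum_j\binom lj R^{l-2j}$ have nonnegative entries. The coefficient of the term with exponent zero is $m_l=\frac1{2\pi}\int_0^{2\pi}\cos^lt\,dt$. Hence $(\Pi^l)_{kk}\ge m_l$, with strict inequality when $l$ is the order of $R$. So each diagonal entry is less than
\[
\sqrt{3/2}\,\Big(1-\sum_lc_l3^{-l}m_l\Big)=\frac1{2\pi}\int_0^{2\pi}\sqrt{\tfrac32-\tfrac12\cos t}\,dt=\gamma .
\]
For the last assertion take for $R$ the $2\times2$ transposition.
\end{proof}

\section{Starting points of the semi-smooth Newton method}\label{sec:main}

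We consider the following problem.

\begin{problem}\label{prob}
Given a symmetric positive definite $Q\in\R^{n\times n}$, a nonsingular $A\in\R^{n\times n}$ and $b\in\R^n$, minimize $\frac12y^\top Qy+b^\top y$ subject to $y\in A\R^n_+$.
\end{problem}

Put $M:=A^\top QA$ and $q:=A^\top b$. We refer to Problem~\ref{prob} as the problem $(M,q)$. Every pair $(M,q)$ with $M$ symmetric positive definite occurs, for any prescribed $A$. It also occurs with $Q=I$, that is, as a projection problem. The equation
\begin{equation}\label{eq:eq}
(M-I)x^++x+q=0
\end{equation}
says that $x^+$ minimizes $\frac12z^\top Mz+q^\top z$ on $\R^n_+$ with multiplier $x^-$. So it has a unique solution $u$, and $Au^+$ solves Problem~\ref{prob}. Throughout, $E:=\pat(u)$ and $F$ is the complement of $E$.

For each pattern $B\subset\{1,\dots,n\}$ the matrix $S_B:=(M-I)D_B+I$ is nonsingular, since its determinant is $\det M_{BB}$. The method of \cite{BFN} is
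\[
x_{k+1}=N(\pat(x_k)),\qquad\text{where } N(B):=-S_B^{-1}q .
\]
The patterns of the iterates thus evolve by the map $T(B):=\pat(N(B))$. If $T(B)=B$, then $N(B)$ solves \eqref{eq:eq}. Hence $E$ is the only fixed point of $T$. We call $B$ \emph{convergent} if $T^k(B)=E$ for some $k$. If $\pat(x_0)$ is convergent, then $x_k=u$ for all large $k$. Otherwise $\{x_k\}$ enters a nonconstant cycle. A starting point drawn uniformly from a cube $[-\rho,\rho]^n$, as in \cite{BFN}, has a uniformly distributed pattern.

If $x=N(B)$, $z=D_Bx$ and $w=z-x$, then
\begin{equation}\label{eq:zw}
w=Mz+q,\qquad w_i=0\ \ (i\in B),\qquad z_i=0\ \ (i\notin B).
\end{equation}
So $T$ does not change if $M$ and $q$ are multiplied by the same positive number. Consequently, for $\delta<1$ the hypothesis $\|M-I\|\le\delta$ can be replaced by the bound $(1+\delta)/(1-\delta)$ on the condition number of $M$.

We call $(M,q)$ \emph{tie-free} if no $N(B)$ has a zero component. For fixed $M$ this holds for all $q$ outside finitely many hyperplanes. Small perturbations of a tie-free problem do not change $T$.

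\begin{example}\label{ex}
Let
\[
M=\begin{pmatrix}5&-2&4\\-2&5&-4\\4&-4&5\end{pmatrix},\qquad q=\begin{pmatrix}1\\-19\\15\end{pmatrix}.
\]
Solving \eqref{eq:zw} gives the following table.
\[
\begin{array}{c|c|c||c|c|c}
B&N(B)&T(B)&B&N(B)&T(B)\\ \hline
\emptyset&(-1,19,-15)&\{2\}&\{1,2\}&(11,31,-25)/7&\{1,2\}\\
\{1\}&(-1,93,-71)/5&\{2\}&\{1,3\}&(55,-3,-71)/9&\{1\}\\
\{2\}&(33,19,1)/5&\{1,2,3\}&\{2,3\}&(57,35,1)/9&\{1,2,3\}\\
\{3\}&(11,7,-3)&\{1,2\}&\{1,2,3\}&(19,-1,-25)/3&\{1\}
\end{array}
\]
The problem is tie-free, and its only convergent patterns are $\{1,2\}$ and $\{3\}$. The eigenvalues of $M$ are $3$ and $6\pm\sqrt{33}$, so $\|M/6-I\|=\sqrt{33}/6<0.96$.
\end{example}

\subsection{The iteration in terms of wrong signs}\label{sec:G}

The \emph{wrong set} of a pattern $B$ is the symmetric difference $W:=B\triangle E$. We write $W':=T(B)\triangle E$ for the next wrong set. Let $J:=D_E-D_F$.

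\begin{proposition}\label{pr:G}
Let $\|M-I\|\le\delta<1$ and $\nu:=\sqrt{1-\delta^2}$. Define
\begin{equation}\label{eq:G}
G:=\begin{pmatrix}\nu^2M_{EE}^{-1}&-\nu M_{EE}^{-1}M_{EF}\\ \nu M_{FE}M_{EE}^{-1}&M_{FF}-M_{FE}M_{EE}^{-1}M_{EF}\end{pmatrix},\qquad a:=\begin{pmatrix}\nu^2u_E\\-\nu u_F\end{pmatrix}\ge0 .
\end{equation}
\begin{itemize}
\item[(i)] The matrix $JG$ is symmetric and $\|G-I\|\le\delta$. Conversely, any $E$, any $G$ with these two properties and any $a>0$ arise from a problem with $\|M-I\|\le\delta$.
\item[(ii)] For each $W$ there are unique $\lambda,p\in\R^n$ with
\begin{equation}\label{eq:lp}
G\lambda+p=a,\qquad p_i=0\ \ (i\in W),\qquad \lambda_i=0\ \ (i\notin W).
\end{equation}
If $\lambda_i+p_i>0$, then $i\notin W'$. If $\lambda_i+p_i<0$, then $i\in W'$. If $a_W=0$, then $W'=\emptyset$.
\end{itemize}
\end{proposition}
\begin{proof}
For any square matrix $M$, the inequality $\|M-I\|\le\delta$ is equivalent to
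\[
\|Md\|^2+\nu^2\|d\|^2-2\langle Md,d\rangle\le0\qquad\text{for all } d,
\]
and it implies that all principal submatrices are nonsingular. Given $d$, put $g=Md$ and $r=(g_E,\nu d_F)$. The map $d\mapsto r$ is bijective, and $Gr=(\nu^2d_E,\nu g_F)$. Hence
\[
\|Gr\|^2+\nu^2\|r\|^2-2\langle Gr,r\rangle=\nu^2\left(\|g\|^2+\nu^2\|d\|^2-2\langle g,d\rangle\right),
\]
and so $\|G-I\|\le\delta$. Substitution in \eqref{eq:G} shows that $M\mapsto G$ is an involution, and that $M$ is symmetric exactly when $JG$ is. For the converse, recover $M$ from $G$ and $u$ from $a$, and set $q=u^--Mu^+$. This proves (i).

In (ii), uniqueness holds because $G_{WW}$ is nonsingular. Take $x,z,w$ from \eqref{eq:zw} with $B=W\triangle E$, and put $d=z-u^+$. Then $g=w-u^-$, and the formula for $Gr$ shows that
\[
\lambda=-(w_E,\nu z_F),\qquad p=(\nu^2z_E,\nu w_F)
\]
satisfy \eqref{eq:lp}. Since $x=z-w$ and $z_iw_i=0$, the number $J_{ii}x_i$ is a positive multiple of $\lambda_i+p_i$. This gives the two sign rules. If $a_W=0$, then $\lambda=0$, so $d=0$ and $x=u$.
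\end{proof}

Since $\|G-I\|<1$, we have $\langle Gd,d\rangle>0$ for $d\ne0$, and all principal minors of $G$ are positive.

\subsection{Coupling two problems}

The next lemma lets one block of variables switch the right-hand side seen by another block, through an arbitrarily weak coupling.

\begin{lemma}\label{le:couple}
Let $(M_0,q_0)$, $(M_0,c)$ and $(M_1,q_1)$ be problems with maps $T_0,T_c,T_1$, and assume that the last two are tie-free. For all small $\varepsilon>0$, the problem
\[
M=\begin{pmatrix}M_0&-\varepsilon cq_1^\top\\-\varepsilon q_1c^\top&M_1\end{pmatrix},\qquad q=\begin{pmatrix}\varepsilon^2q_0\\q_1\end{pmatrix}
\]
satisfies
\[
T(B_0,B_1)=\begin{cases}(T_0(B_0),T_1(B_1)),&B_1=\emptyset,\\ (T_c(B_0),T_1(B_1)),&B_1\ne\emptyset.\end{cases}
\]
It is tie-free if $(M_0,q_0)$ is.
\end{lemma}
\begin{proof}
The matrix $M$ is positive definite for small $\varepsilon$. Let $N_0,N_c,N_1$ be the Newton maps of the three problems. Fix $(B_0,B_1)$, and write $N(B_0,B_1)=(x^0,x^1)$. By continuity, $x^1\to N_1(B_1)$ as $\varepsilon\to0$. The first block of the Newton system gives
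\begin{equation}\label{eq:x0}
x^0=\varepsilon^2N_0(B_0)+\varepsilon\sigma N_c(B_0),\qquad \sigma:=-\langle q_1,D_{B_1}x^1\rangle .
\end{equation}
If $B_1=\emptyset$, then $\sigma=0$. Otherwise, by \eqref{eq:zw}, $\sigma$ tends to $(q_1)_{B_1}^\top((M_1)_{B_1B_1})^{-1}(q_1)_{B_1}$. This limit is positive, because $q_1=-N_1(\emptyset)$ has no zero component. So $x^0/\varepsilon$ tends to a positive multiple of $N_c(B_0)$. The vectors $N_1(B_1)$ and $N_c(B_0)$ have no zero components and there are finitely many patterns, so the lemma follows.
\end{proof}

\begin{lemma}\label{le:list}
Let $V_i\subset\{1,\dots,i-1\}$ for $i=1,\dots,n$. For every $\delta>0$ there is a tie-free problem with $\|M-I\|\le\delta$, $T(\emptyset)=\emptyset$ and $T(B)=V_{\max B}$ for $B\neq\emptyset$.
\end{lemma}
\begin{proof}
For $n=1$ take $M=q=1$. For $n>1$ let $c\in\R^{n-1}$ equal $-1$ on $V_n$ and $1$ elsewhere. By induction there is a problem $(M_0,q_0)$ for $V_1,\dots,V_{n-1}$ with $M_0$ as close to $I$ as we wish. Then every $N_c(B_0)$ is close to $-c$, so $(M_0,c)$ is tie-free and $T_c$ is constantly $V_n$. Apply Lemma~\ref{le:couple} with $M_1=q_1=1$.
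\end{proof}

We call the problem obtained from $V_1=\emptyset$ and $V_i=\{i-1\}$, $i\ge2$, a \emph{chain}. For a chain,
\begin{equation}\label{eq:chain}
T^k(B)=\emptyset\quad\Longleftrightarrow\quad B\subset\{1,\dots,k\}.
\end{equation}

\subsection{The least number of convergent patterns}

\begin{theorem}\label{th:two}
\begin{itemize}
\item[(i)] Every problem has a pattern $B\ne E$ with $T(B)=E$. In particular, it has at least two convergent patterns.
\item[(ii)] For every $n\ge3$ there is a tie-free problem of dimension $n$ with $\|M-I\|<0.96$ and exactly two convergent patterns.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Scale the problem so that $\|M-I\|<1$, and use Proposition~\ref{pr:G}. If some $a_i=0$, take $W=\{i\}$. So assume $a>0$, and define
\[
\Phi(y):=Gy^++y^- .
\]
On each closed orthant $\Phi$ is linear and nonsingular. Hence its fibers are finite, and $\|\Phi(y)\|\to\infty$ as $\|y\|\to\infty$.

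Suppose that $Z=\{i:y_i=0\}$ is nonempty, and that $y_i\tilde y_i\ge0$ for all $i$. We claim that
\begin{equation}\label{eq:miss}
\Phi(\tilde y)\ne\Phi(y)-t\one_Z\qquad\text{for all } t>0 .
\end{equation}
Indeed, $d=\tilde y^+-y^+$ is orthogonal to $\tilde y^--y^-$. So equality in \eqref{eq:miss} would give $\langle Gd,d\rangle=-t\sum_{i\in Z}\tilde y_i^+\le0$, whence $d=0$. Then $\tilde y_i^-=-t$ for $i\in Z$, which is impossible.

Taking $y=0$ in \eqref{eq:miss} shows that $\Phi$ is not surjective. Taking $\tilde y$ near $y$ shows that each solution of $\Phi(y)=a$ with a zero component has local degree $0$. By Lemma~\ref{le:deg}, the number of solutions without zero components is even. One of them is $-a$, and it is the only one with empty pattern. Let $y$ be another, and put $W=\pat(y)\ne\emptyset$. Then $\lambda=y^+$ and $p=y^-$ satisfy \eqref{eq:lp} and $\lambda+p>0$. Hence $W'=\emptyset$.

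(ii) Let $(M_0,q_0)$ be the problem of Example~\ref{ex} divided by $6$. It settles the case $n=3$. Let $O=\{x\in\R^3:x_1\ge0,\ x_2\ge0,\ x_3\le0\}$ and $y=(2,2,-1)$. Both $y$ and $M_0y=(2,10,-5)/6$ lie in the interior of $O$. Choose $c\ne0$ orthogonal to $y$. For any $B$, the Newton point $x=N_c(B)$ of $(M_0,c)$ is nonzero and satisfies
\[
0=\langle y,S_Bx\rangle=\sum_{i\in B}(M_0y)_ix_i+\sum_{i\notin B}y_ix_i .
\]
Therefore $x\notin O\cup(-O)$. This property survives small changes of $c$, so we may assume that $(M_0,c)$ is tie-free. Thus $T_c$ never takes the values $\{1,2\}$ and $\{3\}$.

For $n>3$ apply Lemma~\ref{le:couple} with $M_1=I$ and $q_1=\one\in\R^{n-3}$, for which $T_1$ is constantly $\emptyset$. For small $\varepsilon$ we have $\|M-I\|<0.96$. A pattern $(B_0,\emptyset)$ is convergent exactly when $B_0$ is $\{1,2\}$ or $\{3\}$. A pattern $(B_0,B_1)$ with $B_1\ne\emptyset$ is mapped to $(T_c(B_0),\emptyset)$, which is not convergent.
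\end{proof}

\begin{remark}
The examples in (ii) need no exponentially small numbers. In them $x^1=-\theta\one$ with $\theta=1-\varepsilon\langle c,D_{B_0}x^0\rangle$, and $\sigma=\theta|B_1|$ in \eqref{eq:x0}. Take $\varepsilon=\eta/\sqrt n$. Then $\theta=1+O(\eta^2)$ and the coupling has norm $O(\eta)$, uniformly in $n$ and in the pattern. So one small $\eta$ works for all $n$, and $\max_i|u_i|/\min_i|u_i|=O(n)$.
\end{remark}

Let $\delta^*$ be the infimum of $\|M-I\|$ over all problems, in all dimensions, that have a pattern which is not convergent. This is the threshold for global convergence. By \cite[Theorem~3]{BFN} and Example~\ref{ex}, $1/2\le\delta^*<1$.

\begin{theorem}\label{th:collapse}
For every $\delta>\delta^*$ there is a constant $C(\delta)$ such that, for every $n$, some problem of dimension $n$ with $\|M-I\|\le\delta$ has at most $C(\delta)$ convergent patterns.
\end{theorem}
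\begin{proof}
Choose a problem $(M_0,q_0)$, of dimension $m$ say, with $\|M_0-I\|<\min\{\delta,1\}$ and with a pattern $V$ that is not convergent. We show that $C(\delta)=2^{2m-1}$ suffices. This is trivial for $n<2m$, so let $n\ge2m$.

We first find a right-hand side $c$ that drives every pattern to $V$. For small $\eta>0$ define $v$ by $\pat(v)=V$ and $|v_i|=\eta^i$, and put $c=v^--M_0v^+$. Apply Proposition~\ref{pr:G} to $(M_0,c)$, whose solution is $v$. If $W\ne\emptyset$ has least element $i$, then
\[
\lambda_i=(G_{WW}^{-1})_{ii}\,a_i+O(\eta^{i+1})>0,\qquad p_j=a_j+O(\eta^i)>0\quad(j<i).
\]
So $W'\subset\{i+1,\dots,m\}$, and $T_c^k(B)=V$ for all $B$ and all $k\ge m$. Only finitely many strict inequalities were used. After a small change of $c$ we may therefore assume also that $(M_0,c)$ is tie-free.

Let $(M_1,q_1)$ be a chain of dimension $n-m$ with $\|M_1-I\|<\delta$, and apply Lemma~\ref{le:couple} with $\varepsilon$ so small that $\|M-I\|\le\delta$. Start from $(B_0,B_1)$ with $B_1\not\subset\{1,\dots,m-1\}$. By \eqref{eq:chain}, the second block first becomes empty after $k\ge m$ steps. At that moment the first block is $T_c^k(B_0)=V$. From then on the second block stays empty and the first follows $T_0$, so the pattern is not convergent. This leaves at most $2^m\cdot2^{m-1}$ convergent patterns.
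\end{proof}

\subsection{Starting points with one wrong sign}

A pattern is \emph{adjacent} if its wrong set has exactly one element. The second convergent pattern in Theorem~\ref{th:two} need not be adjacent, as Example~\ref{ex} shows. We now find the exact bound on $\|M-I\|$ that guarantees a convergent adjacent pattern.

\begin{theorem}\label{th:adj}
Let $\gamma$ be given by \eqref{eq:gamma}.
\begin{itemize}
\item[(i)] If $\|M-I\|\le1/\gamma$, then $T(B)=E$ for some adjacent pattern $B$. If also $n\ge2$, then at least two adjacent patterns are convergent.
\item[(ii)] For every $\delta>1/\gamma$ and all sufficiently large even $n$, there is a problem with $\|M-I\|\le\delta$ and $1\le|u_i|\le2$ for all $i$, in which the $n$ adjacent patterns form a cycle of $T$. In particular, none of them is convergent.
\end{itemize}
\end{theorem}

In terms of the condition number, the threshold is $(\gamma+1)/(\gamma-1)=10.25\ldots$. The proof of (i) rests on three lemmas. In them $J$ is any diagonal matrix with diagonal entries $\pm1$.

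\begin{lemma}\label{le:trace}
Let $\|G-I\|\le\delta$, let $JC$ be symmetric and let $\Theta=\diag(t)$ with $t$ a real vector. Then
\[
\langle C,\Theta G\Theta\rangle\le\sum_kt_k^2\left(C_{kk}+\delta|C|_{kk}\right).
\]
\end{lemma}
\begin{proof}
Write $JC=\sum_l\mu_lv_lv_l^\top$ with orthonormal $v_l$. Then $|C|=\sum_l|\mu_l|v_lv_l^\top$, and
\[
\langle C,\Theta(G-I)\Theta\rangle=\sum_l\mu_l\langle\Theta v_l,J(G-I)\Theta v_l\rangle\le\delta\sum_l|\mu_l|\,\|\Theta v_l\|^2=\delta\sum_kt_k^2|C|_{kk}.
\]
Add $\langle C,\Theta^2\rangle$ to both sides.
\end{proof}

\begin{lemma}\label{le:path}
Let $l\ge2$, and let $C\in\R^{l\times l}$ have the columns
\[
Ce_1=\tfrac12(e_2-e_1),\qquad Ce_k=\tfrac12(e_{k+1}-e_{k-1})-e_k\ \ (1<k<l),\qquad Ce_l=-\tfrac12(e_{l-1}+e_l).
\]
Then $|C|_{kk}\le1/\sqrt2$ for $k\in\{1,l\}$, and $|C|_{kk}<\gamma$ for $1<k<l$.
\end{lemma}
\begin{proof}
Let $X=C^\top C$. Since $X_{11}=X_{ll}=1/2$, the first assertion follows from \eqref{eq:comp}. Let $l\ge3$. The other diagonal entries of $X$ equal $3/2$, and the nonzero entries above the diagonal are
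\[
X_{12}=-\tfrac14,\qquad X_{l-1,l}=\tfrac14,\qquad X_{j,j+2}=-\tfrac14\quad(1\le j\le l-2).
\]
So the graph of $X$ is the single cycle $1,3,5,\dots,6,4,2,1$.

Fix $1<k<l$. Let $L$ be the vertex set of the arc of this cycle that joins $1$ to $l$ and contains $k$. Choose a diagonal sign matrix $\Sigma$ such that the entries of $\Sigma X_{LL}\Sigma$ along the arc all equal $-1/4$. Let $R$ be the cyclic permutation of $L$ that follows the arc and returns from $l$ to $1$. The matrix
\[
\tfrac32I-\tfrac14(R+R^\top)-\Sigma X_{LL}\Sigma
\]
vanishes outside its principal submatrix on $\{1,l\}$. That submatrix has diagonal entries $1$ and off-diagonal entries of modulus at most $1/2$, so it is positive semidefinite. Now \eqref{eq:comp}, the monotonicity of the square root and Lemma~\ref{le:gamma} give
\[
|C|_{kk}\le\big((X_{LL})^{1/2}\big)_{kk}=\big((\Sigma X_{LL}\Sigma)^{1/2}\big)_{kk}<\gamma .
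\]
\end{proof}

\begin{lemma}\label{le:cycle}
Let $G\in\R^{m\times m}$, $m\ge2$, be such that $JG$ is symmetric and $\|G-I\|\le1/\gamma$. If $G_{k+1,k}>0$ for all $k$, with indices modulo $m$, then $\prod_kG_{k+1,k}<\prod_kG_{kk}$.
\end{lemma}
\begin{proof}
For $m=2$ the assertion is $\det G>0$. Let $m\ge3$. Put $t_k=G_{kk}^{-1/2}$, $\Theta=\diag(t)$ and $r_k=t_kt_{k+1}G_{k+1,k}$. We must show that $\prod_k r_k<1$. By the inequality of arithmetic and geometric means, it suffices to show that $\sum_k(r_k-1)<0$.

Give the edge $(k,k+1)$ the sign $s_k=J_{kk}J_{k+1,k+1}$ and the matrix
\[
C^{(k)}=\tfrac12\left(e_{k+1}e_k^\top+s_ke_ke_{k+1}^\top-e_ke_k^\top-e_{k+1}e_{k+1}^\top\right).
\]
Then $JC^{(k)}$ is symmetric. Since $G_{k,k+1}=s_kG_{k+1,k}$, we have $\langle C^{(k)},\Theta G\Theta\rangle=r_k-1$.

Partition the edges into groups. Each positive edge is a group, and so is each maximal run of consecutive negative edges. For a group $\Gamma$ let $C^\Gamma$ be the sum of the matrices of its edges. Applying Lemma~\ref{le:trace} to each $C^\Gamma$ and adding, we obtain
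\[
\sum_k(r_k-1)\le\sum_kt_k^2\left(-1+\frac{\beta_k}\gamma\right),\qquad\text{where }\beta_k:=\sum_\Gamma|C^\Gamma|_{kk}.
\]
It remains to check that $\beta_k<\gamma$ for every $k$.

Suppose first that all edges are negative. Then there is one group, with matrix $C=\frac12(R-R^\top)-I$, where $Re_k=e_{k+1}$. Since $C^\top C=\frac32I-\frac14(R^2+R^{-2})$, Lemma~\ref{le:gamma} gives $\beta_k<\gamma$.

Otherwise each run of negative edges is a path, and its matrix is that of Lemma~\ref{le:path}, bordered by zeros. A vertex interior to such a path meets no other group, so $\beta_k<\gamma$. Any other vertex meets exactly two groups, and at least one of them is a positive edge. The matrix of a positive edge $(j,j+1)$ is $-\frac12(e_j-e_{j+1})(e_j-e_{j+1})^\top$, so this edge contributes $1/2$ at each of its ends. By Lemmas~\ref{le:path} and \ref{le:gamma}, $\beta_k\le1/2+1/\sqrt2<\gamma$.
\end{proof}

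\begin{proof}[Proof of Theorem~\ref{th:adj}]
(i) Use Proposition~\ref{pr:G} with $\delta=1/\gamma$. For $W=\{i\}$, the solution of \eqref{eq:lp} is
\begin{equation}\label{eq:single}
\lambda=\frac{a_i}{G_{ii}}e_i,\qquad p_j=a_j-\frac{G_{ji}}{G_{ii}}a_i .
\end{equation}
On the indices with $a_i>0$, draw an arc from $i$ to $j\ne i$ if $G_{ji}a_i\ge G_{ii}a_j$. Suppose that this graph has a directed cycle. Multiplying these inequalities along the cycle contradicts Lemma~\ref{le:cycle}, applied to the corresponding principal submatrix of $G$. So the graph is acyclic.

Renumber the indices so that those with $a_i=0$ come first and every arc leads to a smaller index. By \eqref{eq:single} and Proposition~\ref{pr:G}(ii), $\{i\}'\subset\{1,\dots,i-1\}$ for every $i$. In particular $\{1\}'=\emptyset$ and, if $n\ge2$, $\{2\}'\subset\{1\}$.

(ii) Since $1/\gamma<\sqrt3/2$ by Lemma~\ref{le:gamma}, we may assume that $\delta\le\sqrt3/2$. Let $n\ge4$ be even, let $E$ be the set of even indices, and let $Re_k=e_{k+1}$, with indices modulo $n$. Define the circulant matrices
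\[
K=\tfrac12(R-R^\top),\qquad H=(I-K^2)^{-1/2},\qquad U=(K-I)H,\qquad G=I+\delta U .
\]
As $K$ is skew-symmetric, $U$ is orthogonal, so $\|G-I\|=\delta$. From $JKJ=-K$ we get $JUJ=U^\top$, so $JG$ is symmetric. By Proposition~\ref{pr:G}(i), $G$ and $a=\nu\one$ come from a problem with $\|M-I\|\le\delta$. The components of its solution have modulus $1$ or $1/\nu\le2$.

Write $H=\sum_jh_jR^j$ and $U=\sum_jU_jR^j$, with $j$ modulo $n$. The binomial series for
\[
H=\sqrt{2/3}\,\left(I-\tfrac16(R^2+R^{-2})\right)^{-1/2}
\]
shows that $h_j=h_{-j}\ge0$ and $h_0>0$. Also $\sum_jh_j=1$, because $K\one=0$. We have $U_j=\frac12(h_{j-1}-h_{j+1})-h_j$, and in particular $U_0=-h_0$. Hence
\begin{equation}\label{eq:other}
G_{k+j,k}=\delta U_j\le h_{j-1}\le1-h_0<1-\delta h_0=G_{kk}\qquad(j\ne0,1).
\end{equation}
Next, $JUJ=U^\top$ gives $U_{-1}=-U_1$. Therefore
\[
U_1-U_0=\frac1n\langle K-I,U\rangle=\frac1n\tr(I-K^2)^{1/2}=\frac1n\sum_{l=1}^n\sqrt{1+\sin^2\frac{2\pi l}n}\,,
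\]
which tends to $\gamma$ as $n\to\infty$. Since $\delta\gamma>1$, for all large even $n$ we obtain
\begin{equation}\label{eq:next}
G_{k+1,k}-G_{kk}=\delta(U_1-U_0)-1>0 .
\end{equation}
By \eqref{eq:single}, \eqref{eq:other} and \eqref{eq:next}, $\{k\}'=\{k+1\}$ for every $k$.
\end{proof}

\section{The number of iterations from a random starting point}\label{sec:iter}

We now turn to the range of $\|M-I\|$ in which the influence of the starting point was measured in \cite{BFN}. We count iterations until the exact termination test of \cite[Proposition~3]{BFN} is met. Thus $\tau(B)$ is the least $k\ge1$ with $T^k(B)=T^{k-1}(B)$, and $\tau(B)\le k+1$ exactly when $T^k(B)=E$. Termination within $n+1$ iterations is known for absolute value equations under conditions on the maximum row sum norm \cite{GBRS,RR}. The next theorem bounds the whole distribution of $\tau$.

\begin{theorem}\label{th:dist}
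Let $B$ be a uniformly random pattern.
\begin{itemize}
\item[(i)] If $\|M-I\|\le1/\sqrt3$, then
\begin{equation}\label{eq:dist}
\Pr\left(\tau(B)\le k+1\right)\ge2^{k-n},\qquad k=0,\dots,n,
\end{equation}
and the standard deviation of $\tau(B)$ is at most $n/2$.
\item[(ii)] Let $\delta>0$ and $n\ge3$. Among the problems with $\|M-I\|\le\delta$, there is one with equality in \eqref{eq:dist} for every $k$, and one for which the standard deviation of $\tau(B)$ is at least $(n-3)/2$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Use Proposition~\ref{pr:G} with $\delta=1/\sqrt3$, and give $W$ the weight $\omega(W)=\sum_{i\in W}a_i^2$. For the solution of \eqref{eq:lp}, the inequality $\|G\lambda-\lambda\|^2\le\|\lambda\|^2/3$ reads
\[
\sum_{j\notin W}(a_j-p_j)^2\le\sum_{i\in W}\left(-\tfrac23\lambda_i^2+2a_i\lambda_i-a_i^2\right).
\]
The left side is at least $\omega(W'\setminus W)$, since $p_j\le0$ on $W'\setminus W$. Each term on the right is at most $a_i^2/2$. It is at most $-a_i^2$ if $i\in W'$, since then $\lambda_i\le0$. Consequently
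\begin{equation}\label{eq:half}
\omega(W')\le\tfrac12\omega(W).
\end{equation}

The case $k=0$ of \eqref{eq:dist} is trivial. Let $1\le k\le n$, and denote successive wrong sets by $W_0,W_1,\dots$. If $W_k=\emptyset$ for every $W_0$, then \eqref{eq:dist} holds. Otherwise choose $W_0$ of least weight with $W_k\ne\emptyset$. By Proposition~\ref{pr:G}(ii), the sets $W_0,\dots,W_{k-1}$ have positive weight. So \eqref{eq:half} gives
\[
\omega(W_j)>\omega(W_{j+1}\cup\dots\cup W_k)\qquad(0\le j<k).
\]
Thus each of $W_1,\dots,W_k$ has an element that lies in no later one of these sets, and $Y=W_1\cup\dots\cup W_k$ has at least $k$ elements. Every subset of $Y$ is lighter than $W_0$, so it becomes empty within $k$ steps. This proves \eqref{eq:dist}. The case $k=n$ shows that $1\le\tau\le n+1$, so the standard deviation is at most $n/2$.

(ii) By \eqref{eq:chain}, a chain gives equality in \eqref{eq:dist}. For the second example, apply Lemma~\ref{le:list} with $V_1=V_n=\emptyset$ and $V_i=\{i-1\}$ for $1<i<n$. If $n\in B$, then $\tau(B)=2$. If $n\notin B$, then $\tau(B)=1+\max B$, with $\max\emptyset=0$, and the conditional mean of $\tau(B)$ is $n-\sum_{j=1}^{n-1}2^{-j}>n-1$. Both events have probability $1/2$, so the variance is at least $(n-3)^2/4$.
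\end{proof}

\begin{remark}
The experiments in \cite{BFN} stop at a fixed tolerance. Under the hypothesis of that paper, linear convergence bounds the number of iterations needed to reduce the error by a fixed factor, independently of $n$. Theorem~\ref{th:dist}(ii) concerns exact termination only.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have determined the limits of the robustness with respect to the starting point that was observed in \cite{BFN}. For general positive definite data, exactly one orthant besides that of the solution can be guaranteed. Independent uniformly random restarts then need $2^{n-1}$ trials on average in the worst case, even for condition numbers below $49$. Up to a constant factor, the same happens under every norm bound above $\delta^*$. Recovery from some single wrong sign is guaranteed in all dimensions precisely up to $\|A^\top QA-I\|=1/\gamma$.

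Two constants are not determined here. Theorems~\ref{th:adj} and \ref{th:dist} give only $1/\sqrt3\le\delta^*\le1/\gamma$. By Theorems~\ref{th:two} and \ref{th:adj}, the infimum of $\|A^\top QA-I\|$ over problems with $n\ge2$ and exactly two convergent orthants lies between $1/\gamma$ and $0.96$.

\end{document}
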